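# Mediation Analysis with Hidden Markov Recanting Witnesses and No Proxies: The Exact Minimax Exponent in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal mediation analysis handles a hidden recanting witness by means of two external proxies. We determine how accurately a path-specific effect can be estimated with no proxies. The setting is a randomized study with a bounded outcome and a continuously recorded mediator whose finitely many states all communicate. The witness is a time-homogeneous Markov jump process with a bounded jump rate and an unrestricted state space. It may respond to the treatment and the mediator, but it never jumps at the same instant as the mediator.

Suppose that the witness acts on the mediator's transition rates through $k$ levels. For every known table of positive rates, the minimax error for the nested counterfactual mean is $n^{-\gamma+o(1)}$, where $\gamma$ is an explicit rational number. When the table is unknown, but lies in a compact set of positive measure on which a generic rank condition holds, pre-treatment records of the mediator yield an estimator with the optimal exponent. For $k\ge2$ and a binary mediator, that exponent is $2/(2k+1)$. For a transition graph with $\kappa$ independent cycles, it is of order $k^{-1/\kappa}$. Finally, we obtain the rate $n^{-1/2+o(1)}$ with a continuum of levels, provided that treatment acts proportionally on the rates and every confounded transition has an unconfounded reverse.

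## 1 Introduction

Mediation analysis asks how much of a treatment effect passes through a given intermediate variable (Robins and Greenland, 1992). The question is hardest when treatment also changes a common cause of the mediator and the outcome. Such a variable is called a recanting witness, and its presence generally prevents identification of the natural indirect effect (Avin et al., 2005). If the witness is measured, the effect along the paths that leave treatment directly for the mediator remains identified (Shpitser, 2013; Miles et al., 2020), and the other path-specific effects can be bounded sharply (Levis and Bonvini, 2026). Witnesses are difficult to avoid when the mediator evolves over time, since any time-varying confounder that responds to treatment can be one. Methods for that setting adjust for measured histories (Vansteelandt et al., 2019; Deng et al., 2026).

Wu et al. (2026) point out that the witness is often unmeasured, or even unknown. Building on proximal causal inference (Miao et al., 2018; Cui et al., 2024; Bai et al., 2026), they identify the path-specific effect from two proxies that satisfy exclusion restrictions, completeness conditions and bridge equations. One difficulty remains. An analyst who cannot name the witness must still find two valid measurements of it.

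The history of the mediator is another source of information. Event histories have long been used to separate heterogeneity from causal dependence (Heckman and Borjas, 1980; Abbring and van den Berg, 2003). Rydén (1996) studies the identifiability of continuous-time models with finitely many hidden states. Kasahara and Shimotsu (2009) and Hu and Shum (2012) identify dynamic latent-variable models from products and ratios of transition laws, and we use a continuous-time form of that idea. These are identification results. They do not say whether a causal effect can be estimated at any uniform rate when the hidden process may be arbitrarily complex.

In this paper we answer that question for hidden Markov witnesses with bounded jump rates, a continuously observed mediator with communicating states, and no simultaneous jumps. We place no bound on the number of hidden states and no rank or mixing condition on their dynamics. There are three main results.

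1. If the mediator's rates depend on the witness through $k$ levels and the rate table is known, the minimax exponent is a minimum cycle ratio computed from that table (Theorem 4.1). The formula covers every positive table, including degenerate ones.
2. If the table is unknown and satisfies a generic rank condition, the exponent of a generic known table is still attained, uniformly over compact sets of tables (Theorem 4.2). This uses a pre-treatment period in which every level is present.
3. If treatment acts proportionally and each confounded transition has an unconfounded reverse, the exponent is $1/2$, even with a continuum of levels (Theorem 4.3).

To our knowledge, these are the first matching upper and lower bounds for a path-specific effect with a hidden recanting witness and no proxies. They require richer data on the mediator than Wu et al. (2026), and they do not cover a mediator measured only once. The upper bounds rest on a rearrangement of a perturbation series that avoids estimating the hidden process. The lower bound adapts moment matching (Lepski et al., 1999) to a witness that passes through a growing number of stages.

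Section 2 gives the notation and assumptions. Section 3 derives the identifying series and defines the exponent. Section 4 presents the minimax theory and the estimator, Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

Subjects are followed on $[-1,T]$. At time $0$, a treatment $A\in\{0,1\}$ is assigned by an independent fair coin. We call $[-1,0]$ the run-in.

The mediator $M_t$ takes values in a finite set $S$ with $|S|\ge2$. It moves along the edges of a strongly connected directed graph $(S,\mathcal E)$ without loops. Employment status and being on or off a medication are examples. We fix a reference state $o\in S$.

The witness $L_t$ takes values in a standard Borel space $\mathcal L$, and the outcome is $Y\in[0,1]$. We observe $n$ independent copies of
$$O=\big(A,\ (M_t)_{-1\le t\le T},\ Y\big).$$

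**Assumption 2.1 (Markov dynamics).** The pair $(M_t,L_t)$ is a Markov jump process whose coordinates never jump together. For a known constant $K$:

(i) In arm $a$, the mediator crosses an edge $e$ out of its current state at rate $\lambda^a_e(L_t)>0$. During the run-in, the rate is $\lambda^0_e(L_t)$. The total rate $q_i^a(\ell)$ out of state $i$ is at most $K-1$.

(ii) In arm $a$, the witness jumps according to a rate kernel $Q^a_{M_t}(L_t,\cdot)$. During the run-in, it uses a kernel $Q^-_{M_t}(L_t,\cdot)$. All these kernels have total mass at most $K$.

(iii) The outcome is drawn from a distribution that depends on $(a,M_T,L_T)$.

The space $\mathcal L$, the kernels, the initial law and the outcome distribution are unknown and vary freely over the model. Thus $L_t$ may contain fixed confounders, its own past values, and the values of the mediator at its past jump times.

**Assumption 2.2 (Levels and overlap).** The rates $\lambda^a_e(\ell)$ depend on $\ell$ only through a hidden level $z(\ell)\in\{1,\dots,k\}$, where $k\le K$. Moreover, $P\{M_{-1}=o,\ z(L_{-1})=z\}\ge1/K$ for every $z$.

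Under Assumption 2.2, we call $\lambda=(\lambda_e^a(z))$ the *rate table*, and we regard functions of the level as vectors in $\mathbb R^k$ with coordinatewise multiplication. The level process need not be Markov, and the outcome may depend on all of $L_T$.

### 2.2 Identification with an observed recanting witness

We read Assumption 2.1 as a structural model with independent noise for each mechanism. Consider the regime in which, after time $0$, the mediator uses the treated rates $\lambda^1$, while the witness and the outcome use their control mechanisms. Let $\psi$ be the mean outcome in this regime. It is the longitudinal version of
$$E[Y(M_2(M_1(0),1),M_1(0),0)]$$
in Wu et al. (2026), with $M_1=L$ and $M_2=M$. The path-specific effect is $\psi-E[Y\mid A=0]$. The second term is estimable at rate $n^{-1/2}$, so we concentrate on $\psi$.

Define an $S\times S$ matrix $B(\ell)$ by
$$B_{ij}(\ell)=\lambda^1_{(i,j)}(\ell)\ \text{ for }(i,j)\in\mathcal E,\qquad B_{ii}(\ell)=q_i^0(\ell)-q_i^1(\ell),$$
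with all other entries zero. On bounded measurable functions $f(i,\ell)$, define the bounded operators
$$
\begin{aligned}
(Gf)(i,\ell)&=\int\{f(i,\ell')-f(i,\ell)\}\,Q_i^0(\ell,d\ell')-q_i^0(\ell)f(i,\ell),\\
(Bf)(i,\ell)&=\sum_jB_{ij}(\ell)f(j,\ell).
\end{aligned}
$$
The operator $G$ governs the control arm between mediator jumps, and $G+B$ generates the regime of interest. Let $\eta$ be the law of $(M_0,L_0)$, and let $\mu(i,\ell)$ be the control outcome mean. Then
$$\psi=\eta\,e^{T(G+B)}\mu.\tag{2.1}$$
This is the usual identifying formula when the witness is observed. Here all four of its ingredients involve hidden variables.

## 3 Identification with hidden recanting witnesses

### 3.1 Bridge equations from the mediator's own path

A walk $w$ consists of a starting state and consecutive edges $e_1,\dots,e_d$. Its length is $|w|=d\ge0$, and its weight is the function
$$\lambda_w=\lambda^0_{e_1}\cdots\lambda^0_{e_d}.$$
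An empty walk has weight $1$. Define $F_w$ by
$$E[\,Y;\ M\text{ follows }w\text{ on }[0,T]\text{ with jump times in }dt\mid A=0\,]=F_w(t)\,dt.$$
This density has a continuous version on the closed simplex $0\le t_1\le\dots\le t_d\le T$. Its values at coinciding times are therefore determined by the observed law.

When the jump times of a walk coincide, all its rates are evaluated at the same hidden state. Weights of walks can thus stand in for functions of the witness. Write $B^l_{ij}$ for the function $\ell\mapsto[B(\ell)^l]_{ij}$. Our bridge equations are
$$B^l_{ij}=\sum_{w:\,i\to j}c_{l,w}\,\lambda_w,\qquad i,j\in S,\quad l\ge0,\tag{3.1}$$
with finitely many nonzero real coefficients for each $l$. For $l=0$, we take coefficient $1$ on the empty walks and $0$ on all others.

The identifying series is indexed by $N\ge0$ and a set $I=\{j_1<\dots<j_b\}\subseteq\{1,\dots,N\}$. Given $t_1\le\dots\le t_N$, put $u_0=0$ and $u_r=t_{j_r}$. Given $\epsilon\in\{0,1\}^b$, put
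$$l_r=(j_{r+1}+\epsilon_{r+1})-(j_r+\epsilon_r),\qquad 0\le r\le b,$$
with the conventions $j_0+\epsilon_0=1$ and $j_{b+1}+\epsilon_{b+1}=N+1$. These integers are nonnegative and sum to $N$. Define
$$\psi_{N,I}=\sum_{\epsilon}(-1)^{|\epsilon|}\sum_{w_0,\dots,w_b}\ \prod_{r=0}^bc_{l_r,w_r}\int_{0\le t_1\le\dots\le t_N\le T}F_{w_0\cdots w_b}(u_0,\dots,u_0,\ \dots,\ u_b,\dots,u_b)\,dt.\tag{3.2}$$
The inner sum is over walks that can be concatenated, and $u_r$ is repeated $|w_r|$ times.

**Theorem 3.1 (Identifying series).** *Under Assumption 2.1, suppose that the coefficients $c_{l,w}$ solve (3.1). Then*
$$\psi=\sum_{N\ge0}\sum_{I}\psi_{N,I},\qquad |\psi_{N,I}|\le\frac{C^{N+1}}{N!\,|I|!},$$
*where $C$ depends only on $K$ and $T$.*

A direct expansion of (2.1) gives only the factor $1/N!$. The additional factor $1/|I|!$ shows that terms probing the witness at many different times are much smaller. This is what leads to the optimal exponent.

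### 3.2 Depth and the exponent

Fix a rate table, and let
$$V_{ij}(d)=\operatorname{span}\{\lambda_w:\ w\text{ runs from }i\text{ to }j,\ |w|\le d\}\subseteq\mathbb R^k.$$
We set $V_{ij}(-1)=\{0\}$ and $V_{ij}(\infty)=\bigcup_dV_{ij}(d)$.

Call $(i,j,l)$ a *link* if $B^l_{ij}\ne0$. Its *depth* is
$$d_{ij}(l)=\min\{d\ge0:\ B^l_{ij}\in V_{ij}(d)\},$$
with value $\infty$ if there is no such $d$. The depth is the length of walk needed to solve the corresponding bridge equation.

A *circuit* is a sequence of links $(i_r,i_{r+1},l_r)$, $r=1,\dots,m$, with $i_{m+1}=i_1$. Define
$$\gamma(\lambda)=\inf_{\text{circuits}}\ \frac{\sum_{r}(l_r+1)}{\sum_r\{d_{i_ri_{r+1}}(l_r)+2\}}.\tag{3.3}$$
The one-link circuit $(i,i,0)$ shows that $\gamma\le1/2$. Informally, the numerator measures how small a contribution to $\psi$ is, and the denominator measures how little information the data carry about it.

**Proposition 3.1.** *For every rate table:*

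*(i) The infimum (3.3) is attained and is rational. It suffices to examine circuits with at most $|S|$ links and $l_r\le|S|(k|S|+1)$. Every finite depth is less than $k|S|$.*

*(ii) Call two levels equivalent if every closed walk has the same weight at both. Then $\gamma>0$ if and only if equivalent levels have equal ratios $\lambda^1_e/\lambda^0_e$ for all $e$ and equal differences $q^1_i-q^0_i$ for all $i$.*

*(iii) We have $\gamma=1/2$ if and only if every circuit with all $l_r=1$ has average depth at most $2$.*

## 4 Minimax estimation

### 4.1 The exact exponent

For a class $\mathcal P$ of models, let
$$\mathcal R_n(\mathcal P)=\inf_{\hat\psi}\ \sup_{\mathcal P}\ E|\hat\psi-\psi|.$$
We write $x_n\doteq n^{-g}$ if $|\log(n^gx_n)|=O(\log n/\log\log n)$. In particular, this implies $x_n=n^{-g+o(1)}$.

**Theorem 4.1 (Minimax exponent).** *Fix a positive rate table $\lambda$ with exit rates at most $K-1$. Let $\mathcal P(\lambda)$ consist of all models that satisfy Assumptions 2.1 and 2.2 with this table. Then*
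$$\mathcal R_n\{\mathcal P(\lambda)\}\doteq n^{-\gamma(\lambda)}.$$
*If $\gamma(\lambda)=0$, then $\psi$ is not identified in $\mathcal P(\lambda)$.*

Hence, in these classes, identification always brings a polynomial rate that is uniform over hidden state spaces.

**Remark 4.1.** The lower bound holds although the table is known, and its proof uses only $O(\log n/\log\log n)$ hidden states. The loss relative to $n^{-1/2}$ therefore does not come from levels whose rates nearly coincide. All upper bounds in this section also apply to the effect $\psi-E[Y\mid A=0]$. So do the lower bounds whenever the exponent is below $1/2$.

### 4.2 Unknown transition rates

The *count vector* of a walk records how often it uses each edge. Let $\mathcal N_{ij}(d)$ be the number of distinct count vectors of walks from $i$ to $j$ of length at most $d$. Put
$$\delta_{ij}=\min\{d:\mathcal N_{ij}(d)\ge k\},\qquad \rho_{ij}=\max\{1,\operatorname{dist}(i,j)\},$$
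where dist is the directed graph distance. Define
$$\gamma_k=\min\left\{\frac12,\ \min_{i_1,\dots,i_m,\ i_{m+1}=i_1}\frac{\sum_r(\rho_{i_ri_{r+1}}+1)}{\sum_r(\delta_{i_ri_{r+1}}+2)}\right\}.\tag{4.1}$$
This number depends only on $k$ and the graph. We say that a table has *full rank* if $V_{ij}(\delta_{ij})=\mathbb R^k$ for all $i,j$.

**Proposition 4.1.** *The full-rank tables form an open set of full Lebesgue measure, and $\gamma(\lambda)=\gamma_k$ for almost every table. For a fixed graph with $\kappa=|\mathcal E|-|S|+1$, we have $\gamma_k\asymp k^{-1/\kappa}$ as $k\to\infty$.*

**Theorem 4.2 (Unknown rate table).** *Let $\Theta$ be a compact set of positive full-rank tables with exit rates at most $K-1$, and let $\mathcal P(\Theta)=\bigcup_{\lambda\in\Theta}\mathcal P(\lambda)$. There is an estimator whose risk is at most*
$$n^{-\gamma_k}\exp\{O(\log n/\log\log n)\}$$
*uniformly over $\mathcal P(\Theta)$. If $\Theta$ has positive Lebesgue measure, then $\mathcal R_n\{\mathcal P(\Theta)\}\doteq n^{-\gamma_k}$.*

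**Remark 4.2.** In Wu et al. (2026), a proxy with no direct dependence on treatment aligns the hidden states of the two arms. Here the run-in plays that role. Transitions just before and just after time $0$ see the same witness, under control and treated rates respectively.

The next result drops the restriction to finitely many levels.

**Assumption 4.1 (Proportional direct effects).** For unknown constants $\theta_e$, we have $\lambda_e^1(\ell)=\theta_e\lambda_e^0(\ell)$. There is a known set $\mathcal E_0\subseteq\mathcal E$ of edges whose rates are unknown but free of $\ell$, and every other edge has its reverse in $\mathcal E_0$. All mediator rates are at least $1/K$, and $P(M_{-1}=o)\ge1/K$.

For a binary mediator, this allows the onset rate to be an arbitrary bounded function of the witness, bounded away from zero, while recovery depends only on treatment.

**Theorem 4.3 (Nearly parametric rate).** *If the class $\mathcal P$ of models satisfying Assumptions 2.1 and 4.1 is nonempty, then $\mathcal R_n(\mathcal P)\doteq n^{-1/2}$.*

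### 4.3 The estimator

One procedure attains all three bounds. Let $g>0$ be the relevant exponent. Let $h$ be the least integer with $h^h\ge n$, so that $h\sim\log n/\log\log n$.

(i) Estimate each required $F_w$ by empirical orthogonal projection onto polynomials of degree at most $h$.

(ii) If the rates are unknown, estimate the parameters in (3.1) from the densities of transitions around time $0$, as in Sections S.6 and S.7.

(iii) Solve (3.1), using the sets of walks specified in Sections S.4, S.6 and S.7.

(iv) Substitute into (3.2), sum the terms with $N+|I|\le gh$, and truncate the result to $[0,1]$.

Step (i) extrapolates to coinciding times from all observed jump times. No step estimates the witness's state space, its transition kernels or the outcome regression.

## 5 Examples

**A binary mediator.** The walks from a state to itself have lengths $0,2,4,\dots$, and those to the other state have lengths $1,3,5,\dots$. There is one walk of each length. Thus $\delta_{ii}=2k-2$ and $\delta_{01}=\delta_{10}=2k-1$, which gives
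$$\gamma_k=\frac{2}{2k+1},\qquad k\ge2.$$
By the Vandermonde determinant, full rank means exactly that the $k$ products $\lambda^0_{(0,1)}(z)\lambda^0_{(1,0)}(z)$ are distinct.

**Three states with all six transitions.** For $d=0,\dots,4$, enumeration gives $\mathcal N_{ii}(d)=1,1,3,5,10$ and, for $i\ne j$, $\mathcal N_{ij}(d)=0,1,2,5,9$. Table 5.1 shows the gain from the third state.

*Table 5.1. The exponent $\gamma_k$.*

| Number of levels $k$ | 2 | 3 | 5 | 9 | $k\to\infty$ |
|---|---|---|---|---|---|
| Two mediator states | 2/5 | 2/7 | 2/11 | 2/19 | $\asymp k^{-1}$ |
| Three mediator states | 1/2 | 2/5 | 2/5 | 1/3 | $\asymp k^{-1/4}$ |

## 6 Discussion

Under the stated assumptions, the path of the mediator can replace both proxies of a hidden recanting witness, and (3.3) gives the statistical price. That price depends on how the witness acts on the mediator. It does not grow with the size of the witness's state space.

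The assumptions have substantive content. A mediator transition may change the witness's jump rates, but it may not move the witness instantly. The direct effect of treatment on the mediator's rates starts at time $0$ and does not vary with time, so any delayed effect is attributed to the witness.

The results are also asymptotic. The factor $\exp\{O(\log n/\log\log n)\}$ may be large in realistic samples, and we have not studied the estimator numerically. Limit distributions, exact root-$n$ estimation when $\gamma=1/2$, and mediators recorded only at visits remain open.

## References

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71.

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*.

Bai, Y., Wu, S., Sun, B. and Cui, Y. (2026). Proximal path-specific inference. arXiv:2605.09462.

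Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119.

Deng, Y., Wei, H., Zeng, D., Song, R. and Zhou, X.-H. (2026). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

Heckman, J. J. and Borjas, G. J. (1980). Does unemployment cause future unemployment? *Economica* 47.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

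Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Miles, C. H., Shpitser, I., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. (2020). On semiparametric estimation of a path-specific effect in the presence of mediator-outcome confounding. *Biometrika* 107.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.

Rydén, T. (1996). On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *Journal of Applied Probability* 33.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37.

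Vansteelandt, S., Linder, M., Vandenberghe, S., Steen, J. and Madsen, J. (2019). Mediation analysis of time-to-event endpoints accounting for repeatedly measured mediators subject to time-varying confounding. *Statistics in Medicine* 38.

Wu, S., Bai, Y. and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.

## Supplementary Material

Constants $C$ may change from line to line. They may depend on the graph, $T$, $K$, $k$, and the table $\lambda$ or the set $\Theta$. They never depend on $n$ or on the hidden process. Operator norms are taken with respect to the supremum norm.

We repeatedly use
$$h^h=n\,e^{O(h)},\qquad j!=h^je^{O(h)}\quad\text{uniformly for }0\le j\le Ch.\tag{S.1}$$
The first relation follows from the minimality of $h$. The second follows from $h^j/j!\le e^h$ and $j!\le(Ch)^j$.

### S.1 Proof of Theorem 3.1

For a walk $w$ from $i$ to $j$, define
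$$(D_wf)(i',\ell)=1\{i'=i\}\,\lambda_w(\ell)f(j,\ell).$$
For the empty walk at $i$, this is a projection $\Pi_i$ that commutes with $G$. If $w$ starts at $i$ and has edges $e_1,\dots,e_d$, the Markov property gives
$$F_w(t)=\eta\,\Pi_i\,e^{t_1G}D_{e_1}e^{(t_2-t_1)G}\cdots D_{e_d}e^{(T-t_d)G}\mu.\tag{S.2}$$
This expression is continuous on the closed simplex. Since $e^{sG}$ is a contraction for $s\ge0$, it is bounded by $K^d$.

Since $\|G\|\le3K$, we may define $X(t)=e^{tG}Xe^{-tG}$ for any bounded operator $X$. Then
$$F_w(t)=\eta\,\Pi_iD_{e_1}(t_1)\cdots D_{e_d}(t_d)\,e^{TG}\mu.$$
Iterating Duhamel's formula in (2.1) gives the Dyson series
$$\psi=\sum_{N\ge0}\int_{0\le t_1\le\dots\le t_N\le T}\eta\,B(t_1)\cdots B(t_N)\,e^{TG}\mu\,dt.\tag{S.3}$$

Put $t_0=0$. For $I\subseteq\{1,\dots,N\}$, let $j^-$ be the largest element of $I\cup\{0\}$ smaller than $j$, and set
$$X_j^I=\begin{cases}B(t_j)-B(t_{j^-}),&j\in I,\\ B(t_{j^-}),&j\notin I.\end{cases}$$
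The first $N-1$ factors, and the index $N^-$, do not depend on whether $N\in I$. Summing over that choice replaces the last factor by $B(t_N)$. By induction,
$$B(t_1)\cdots B(t_N)=\sum_IX_1^I\cdots X_N^I.$$

On $[0,T]$, we have $\|B(t)\|\le C$ and $\|B(t)-B(t')\|\le C|t-t'|$. The $b=|I|$ increments $t_j-t_{j^-}$, $j\in I$, sum to at most $T$. By the arithmetic-geometric mean inequality, their product is at most $T^b/b!$. The simplex has volume $T^N/N!$. Hence the contribution of $(N,I)$ to (S.3) is at most $C^{N+1}/(N!\,b!)$ in absolute value.

It remains to show that this contribution equals (3.2). Expand the $b$ differences, letting $\epsilon_r=1$ select the subtracted term at $j_r$. The factors with indices from $j_r+\epsilon_r$ to $j_{r+1}+\epsilon_{r+1}-1$ are then evaluated at $u_r$. Therefore
$$X_1^I\cdots X_N^I=\sum_\epsilon(-1)^{|\epsilon|}B^{l_0}(u_0)\cdots B^{l_b}(u_b).$$
Equation (3.1) says that $B^l=\sum_wc_{l,w}D_w$. After substitution, products of walks that cannot be concatenated vanish. The others give the values of $F$ in (3.2). ∎

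### S.2 Proof of Proposition 3.1

Concatenation gives $V_{ij}(d)V_{jj'}(d')\subseteq V_{ij'}(d+d')$. Expanding a matrix power therefore gives the following fact.

(∗) For every link $(i,j,l)$ with $l\ge1$, there is a sequence of $l$ consecutive links of power one from $i$ to $j$ whose total depth is at least $d_{ij}(l)$.

Also, every edge is a link of power one. By strong connectivity, any sequence of consecutive links can be closed into a circuit by adding fewer than $|S|$ such links.

(i) We have
$$V_{ij}(d+1)=V_{ij}(0)+\sum_{e=(j',j)}\lambda_e^0V_{ij'}(d).$$
For fixed $i$, the number $\sum_j\dim V_{ij}(d)$ thus increases strictly until all the spaces stabilize. It starts at $1$ and is at most $k|S|$. So finite depths are less than $k|S|$.

If some depth is infinite, (∗) gives a link of power one with infinite depth. Closing it gives a circuit with ratio $0$.

Otherwise, split any circuit into circuits without repeated states. Its ratio is at least the smallest of their ratios. Each of them has at most $|S|$ links, and hence denominator at most $|S|(k|S|+1)$. A ratio of at most $1/2$ then forces the stated bound on $l_r$, which leaves finitely many candidates.

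(ii) The space $V_{ii}(\infty)$ is a subalgebra of $\mathbb R^k$ containing the constants. It therefore consists of all vectors that are constant on the classes of levels that it fails to separate. Any closed walk can be inserted into some closed walk at $i$, so its weight is a ratio of weights of closed walks at $i$. These classes are thus the equivalence classes in the statement.

For any walk $w$ from $i$ to $j$, we have $V_{ij}(\infty)=\lambda_wV_{ii}(\infty)$. One inclusion follows by concatenation. For the other, let $w'$ run from $i$ to $j$ and let $v$ return from $j$ to $i$. Then $\lambda_{w'}/\lambda_w=\lambda_{w'v}/\lambda_{wv}$ is constant on classes.

By (∗) and part (i), $\gamma>0$ if and only if $B_{ij}\in V_{ij}(\infty)$ for all $i,j$. This is the stated condition.

(iii) A circuit has ratio at least $1/2$ exactly when its total depth is at most $2\sum_rl_r$. Links with $l=0$ have $i=j$ and depth $0$. By (∗), it suffices to check circuits with all $l_r=1$. ∎

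### S.3 Estimating the densities

**Lemma S.1.** *Let $\Omega\subset\mathbb R^d$ be a convex body of volume $v$. Suppose that we observe $n$ independent copies of $(U,\omega)$, where $\omega$ vanishes unless $U\in\Omega$, and*
$$E[\omega;\,U\in dt]=F(t)\,dt,\qquad E[\omega^2;\,U\in dt]\le H\,dt.$$
*Suppose that $\|F-P_0\|_\infty\le\varepsilon$ for a polynomial $P_0$ of degree at most $h$. Then the projection estimator satisfies*
$$E\|\hat F-F\|_\infty\le C^{h+d}\{\varepsilon+\sqrt{H/(nv)}\}.$$

*Proof.* Let $\|\cdot\|_2$ refer to the uniform probability measure on $\Omega$. We first show that every polynomial $P$ of degree at most $h$ satisfies
$$\|P\|_\infty\le6^h2^{d/2}\|P\|_2.\tag{S.4}$$
We use the radial argument of Brudnyi and Ganzburg (1973). Remez's inequality implies that a polynomial of degree at most $h$, bounded by $1$ on a subset filling at least half of an interval, is bounded by $(3+\sqrt8)^h<6^h$ on the whole interval.

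Normalize $\|P\|_\infty=1$, and let $x$ be a maximizer of $|P|$. On every segment from $x$ to the boundary, the set $\{|P|>6^{-h}\}$ must fill at least half the length. In polar coordinates about $x$, this set has relative volume at least $2^{-d}$. This proves (S.4).

Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of the polynomials of degree at most $h$. It has $\binom{h+d}{d}\le2^{h+d}$ elements. Define
$$\hat F=\sum_j\phi_j\cdot\frac1{nv}\sum_{s=1}^n\omega_s\phi_j(U_s).$$
Its mean is the orthogonal projection of $F$, and each coefficient has variance at most $H/(nv)$. Hence
$$E\|\hat F-P_0\|_2\le\varepsilon+\{2^{h+d}H/(nv)\}^{1/2}.$$
Apply (S.4) to $\hat F-P_0$. ∎

To estimate $F_w$ with $|w|=d$, let $U$ be the vector of jump times and let $\omega=2Y\,1\{A=0,\ M\text{ follows }w\}$. Then $H=2K^d$ and $v=T^d/d!$.

Expand the exponentials in (S.2) and keep the terms of total degree at most $h$. The durations sum to $T$, so the multinomial theorem bounds the remainder by
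$$K^d\sum_{j>h}\frac{(3KT)^j}{j!}.$$
By (S.1), uniformly for $|w|\le Ch$,
$$E\|\hat F_w-F_w\|_\infty\le h^{|w|/2}\,n^{-1/2}e^{O(h)}.\tag{S.5}$$
For an empty walk, we use the sample mean of $\omega$.

### S.4 A general upper bound

**Lemma S.2.** *Let $0<g\le1/2$, and consider a class of models satisfying Assumption 2.1. Suppose that there are fixed sets of walks $\mathcal W_l$, solutions $c_l=(c_{l,w})_w$ of (3.1), and estimates $\hat c_l$, with $c_l$ and $\hat c_l$ supported on $\mathcal W_l$. Suppose further that, uniformly over the class:*

*(a) whenever walks $w_r\in\mathcal W_{l_r}$ can be concatenated,*
$$\sum_r(|w_r|+2)\le g^{-1}\sum_r(l_r+1)+C;$$

*(b) $\|c_l\|_1+\|\hat c_l\|_1\le C^{l+1}$ and $\|\hat c_l-c_l\|_1\le C^{l+1}\Delta$, for a random variable $\Delta$ with $E\Delta\le n^{-1/2}e^{O(h)}$.*

*Then the estimator of Section 4.3 has risk at most $n^{-g}e^{O(h)}$.*

*Proof.* There are at most $2^N$ sets $I$ for each $N$. By Theorem 3.1, the omitted terms total at most
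$$\sum_{N+b>gh}\frac{C^{N+1}}{N!\,b!}\le\sum_{j>gh}\frac{C^{j+1}}{j!}\le n^{-g}e^{O(h)}.$$

Now consider a retained term, so that $N+b\le gh$. By (a), every concatenated walk in (3.2) has length at most
$$d^*=(N+b)/g-2b+C\le h+C.$$
There are $e^{O(h)}$ walks of such lengths. By (b), the products of estimated coefficients have total absolute value $e^{O(h)}$. The domain of integration has volume $T^N/N!=h^{-N}e^{O(h)}$. By (S.5), replacing $F$ by $\hat F$ therefore causes an expected error of at most
$$h^{d^*/2-N}\,n^{-1/2}e^{O(h)}.$$
Since $g\le1/2$,
$$\frac{d^*}2-N=(N+b)\Big(\frac1{2g}-1\Big)+C\le\Big(\frac12-g\Big)h+C.$$
This error is thus at most $n^{-g}e^{O(h)}$.

Next, telescope the products of coefficients and use $|F_w|\le K^{|w|}$. Replacing $c$ by $\hat c$ causes an error of at most $e^{O(h)}\Delta$.

There are $e^{O(h)}$ retained terms, and truncation to $[0,1]$ cannot increase the error. ∎

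*Proof of the upper bound in Theorem 4.1.* The bound is trivial if $\gamma=0$, so let $\gamma>0$. For each link $(i,j,l)$, put into $\mathcal W_l$ all walks from $i$ to $j$ of length at most $d_{ij}(l)$. Let $\hat c_l=c_l$ be the solution of (3.1) on these walks with least Euclidean norm.

Depths are bounded, so only finitely many coefficient matrices occur. Hence $\|c_l\|_1\le C^{l+1}$, and (b) holds with $\Delta=0$. For (a), close the given sequence of links with fewer than $|S|$ links of power one, and apply (3.3). Lemma S.2 with $g=\gamma$ gives the result. ∎

### S.5 Proof of the lower bound in Theorem 4.1

Take a circuit $(i_r,i_{r+1},l_r)_{r=1}^m$ that attains (3.3), and let $d_r$ be its depths. Put
$$\Lambda=\sum_{r=1}^m(l_r+1),\qquad D=\sum_{r=1}^md_r,\qquad\text{so that}\quad\gamma=\frac{\Lambda}{D+2m}.$$
By the definition of depth, there are vectors $s_r\in[-1,1]^k$ with
$$s_r\perp V_{i_ri_{r+1}}(d_r-1),\qquad\langle s_r,B^{l_r}_{i_ri_{r+1}}\rangle\ne0.\tag{S.6}$$
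This includes the case $d_r=\infty$. Repeat the circuit $p$ times, extending the notation periodically, and let $J=pm$.

**Step 1: two models.** The witness has active states $(r,z,\sigma)$, with stage $r\in\{0,\dots,J+1\}$, level $z$ and sign $\sigma=\pm1$. It also has one absorbing state, of level $1$.

At time $-1$, the mediator is at $o$, the stage is $0$, the sign is $+1$, and the level is uniform. The witness does not move during the run-in or under treatment. Under control, it moves as follows.

- From stage $r\le J$, it advances to stage $r+1$ at rate $1$ while the mediator is at $i_{r+1}$.
- On advancing, it draws a new uniform level $z$. If $r+1\le J$, it also multiplies $\sigma$ by a fresh random sign with mean $s_{r+1}(z)$.
- From every active state, it jumps to the absorbing state at the rate that makes the total jump rate of $(M,L)$ in the control arm equal to $K$.

The last rate is nonnegative because $q_i^0\le K-1$.

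Let $\Xi=\sigma$ if the witness is in stage $J+1$ at time $T$, and let $\Xi=0$ otherwise. Under $P_\pm$, the outcome is Bernoulli, with mean $1/2\pm\Xi/4$ under control and $1/2$ under treatment. Both models belong to $\mathcal P(\lambda)$.

**Step 2: the observed laws are close.** The two models give the same law to $(A,M)$. Bounding the Kullback–Leibler divergence of Bernoulli laws by their chi-square divergence gives
$$\mathrm{KL}(P_+,P_-)\le E\big[\{E(\Xi\mid M,A=0)\}^2\mid A=0\big].$$
By Jensen's inequality, conditioning on $L_0$ as well can only increase the right side. The run-in then drops out by the Markov property.

Given $(M_0,L_0)$, a mediator path on $[0,T]$ with $N$ jumps has density $f\ge\lambda_{\min}^Ne^{-KT}$, where $\lambda_{\min}$ is the smallest entry of the table. Its density weighted by $\Xi$ is
$$f_\Xi=e^{-KT}\int\lambda_{w_0}(L_0)\left\{\prod_{r=1}^J\frac{\langle s_r,\lambda_{w_r}\rangle}{k}\right\}\frac{\langle1,\lambda_{w_{J+1}}\rangle}{k}\,du.$$
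The integral is over advance times $0<u_0<\dots<u_J<T$ at which the path is in states $i_1,\dots,i_{J+1}$ respectively, and $w_r$ is the walk followed during stage $r$. The factor $e^{-KT}$ appears because the total jump rate is $K$ in every active state.

By (S.6), the integrand vanishes unless $|w_r|\ge d_r$ for all $r=1,\dots,J$. Hence $f_\Xi=0$ when $N<pD$. In particular, if $D=\infty$, the two observed laws coincide.

Suppose that $D<\infty$. We always have $|f_\Xi|\le K^NT^{J+1}/(J+1)!$. Integrating $f_\Xi^2/f$ over jump times and summing over walks gives
$$\mathrm{KL}(P_+,P_-)\le\frac{C^{J}}{(J!)^2}\sum_{N\ge pD}\frac{C^N}{N!}\le C_1^{\,p}\,p^{-p(D+2m)}\tag{S.7}$$
for a constant $C_1\ge1$.

**Step 3: the targets differ.** We have $\psi_+-\psi_-=E^*\Xi/2$, where $E^*$ refers to the regime defining $\psi$. In that regime, within a stage of level $z$, the mediator evolves by the sub-Markov semigroup $e^{-Kt}e^{tB(z)}$. The duration of stage $r$, weighted by its random sign and restricted to exit by advancing, has density
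$$\beta_r(t)=\frac{e^{-Kt}}k\sum_{l\ge0}\frac{t^l}{l!}\langle s_r,B^l_{i_ri_{r+1}}\rangle.$$
By (S.6), there are integers $l_r'\le l_r$ and constants $\chi_r\ne0$ such that, on $[0,T]$,
$$\beta_r(t)=\chi_r\frac{t^{l'_r}}{l'_r!}\{1+\varepsilon_r(t)\},\qquad|\varepsilon_r(t)|\le C_2t.$$
These quantities are periodic in $r$.

Let $\alpha$ be the density of the time of the first advance. Let $\omega(t)$ be the probability of remaining in stage $J+1$ for time $t$. Both functions are continuous and positive on $[0,T]$, and neither depends on $p$. For $\alpha$, positivity uses $P(M_0=i_1)>0$, which follows from strong connectivity.

The strong Markov property gives
$$E^*\Xi=(\alpha*\beta_1*\dots*\beta_J*\omega)(T).$$
Put $H=\sum_{r=1}^J(l_r'+1)\le p\Lambda$. The Dirichlet integral turns the convolution into
$$E^*\Xi=\Big(\prod_{r=1}^J\chi_r\Big)\frac{T^{H+1}}{(H+1)!}\ E\Big[\alpha(\tau_0)\,\omega(\tau_{J+1})\prod_{r=1}^J\{1+\varepsilon_r(\tau_r)\}\Big],$$
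where $\tau/T$ has the Dirichlet distribution with parameters $(1,l_1'+1,\dots,l_J'+1,1)$.

The product inside the expectation is at most $e^{C_2T}$ in absolute value. It is at least $e^{-2C_2T}$ on the event $\max_r\tau_r\le1/(2C_2)$. The Dirichlet parameters are bounded, so $\sum_rE\tau_r^2=O(1/J)$, and this event has probability tending to one. The expectation is therefore bounded below by a positive constant for large $p$. Consequently, for large $p$,
$$|\psi_+-\psi_-|\ge C^{-p}p^{-p\Lambda}.\tag{S.8}$$

**Step 4: conclusion.** If $\gamma=0$, then $D=\infty$. For a fixed large $p$, the observed laws agree and the targets differ. Thus $\psi$ is not identified, and the minimax risk is bounded away from zero.

Otherwise, let $p$ be the least positive integer for which the right side of (S.7) is at most $1/n$. Then $p\to\infty$ and $p=O(h)$. By minimality, $p^{p(D+2m)}\le ne^{O(h)}$.

By Pinsker's inequality, the total variation distance between the laws of the two samples is at most $2^{-1/2}$. Le Cam's two-point bound and (S.8) give
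$$\mathcal R_n\ge\tfrac14(1-2^{-1/2})\,|\psi_+-\psi_-|\ge n^{-\Lambda/(D+2m)}e^{-O(h)}.$$
This is the required lower bound. ∎

### S.6 Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* Distinct count vectors give distinct monomials in the control rates. Distinct monomials are linearly independent on the positive orthant. Hence their evaluation matrix at $k$ points has maximal rank outside the zero set of a nonzero polynomial. For almost every $\lambda^0$, therefore,
$$\dim V_{ij}(d)=\min\{k,\mathcal N_{ij}(d)\}\quad\text{for all }i,j,d.$$
So full rank holds almost everywhere, and it is an open condition.

For a full-rank table, every link with $l\ge1$ has $l\ge\rho_{ij}$ and depth at most $\delta_{ij}$. Every link with $l=0$ is a loop with ratio $1/2$. Thus $\gamma\ge\gamma_k$.

Conversely, $V_{ij}(\delta_{ij}-1)$ is a proper subspace determined by $\lambda^0$. Coordinate $z$ of $B_{ij}^{\rho_{ij}}$ is a nonconstant polynomial in the treated rates at level $z$ alone. For almost every $\lambda^1$, this vector therefore lies outside that subspace. Then $d_{ij}(\rho_{ij})=\delta_{ij}$ for all $i,j$, and $\gamma\le\gamma_k$.

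Finally, given its endpoints, the count vector of a walk is determined by its values on the $\kappa$ edges outside a spanning tree. Hence $\mathcal N_{ij}(d)\le(d+1)^\kappa$.

In a strongly connected graph, directed cycles span the $\kappa$-dimensional cycle space. Each is a difference of count vectors of closed walks at $i$. So there are $\kappa$ closed walks at $i$ with linearly independent count vectors. Repeating them before a fixed walk to $j$ gives $\mathcal N_{ij}(d)\ge d^\kappa/C$ for large $d$.

Thus $\delta_{ij}\asymp k^{1/\kappa}$. Since $1\le\rho_{ij}\le|S|$, equation (4.1) gives $\gamma_k\asymp k^{-1/\kappa}$. ∎

*Proof of Theorem 4.2.* If $\Theta$ has positive measure, it contains a table with $\gamma(\lambda)=\gamma_k$, and Theorem 4.1 gives the lower bound. For the upper bound, we may assume that $\Theta$ is closed under permutations of the levels.

**Step 1: moments at the time of treatment.** Let $\mathcal O$ be the event that $M_t=o$ throughout the run-in. For a walk $w$ from $o$ and an edge $e$ leaving its endpoint, define
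$$\zeta_w=E[1_{\mathcal O}\,\lambda_w(L_0)],\qquad\zeta_{w,e}=E[1_{\mathcal O}\,\lambda_w(L_0)\lambda_e^1(L_0)].$$

Consider the density of the jump times on the event that the run-in follows $w$. Consider also, in the treated arm, the joint density of those times and the time of the first later jump, on the event that this jump crosses $e$.

Both densities are products of the form (S.2), using the run-in and treated operators and the terminal function $1$. Their domains are a simplex and a simplex times $[0,T]$. When all times equal $0$, their values are $\zeta_w$ and $\zeta_{w,e}$.

The argument for (S.5) therefore applies. Any fixed finite collection of these moments can be estimated with expected error $n^{-1/2}e^{O(h)}$. This step uses only Assumption 2.1.

**Step 2: recovering the table.** Let $\pi(z)=P\{\mathcal O,\ z(L_0)=z\}$. By Assumptions 2.1 and 2.2, $\pi(z)\ge e^{-2K}/K$. Thus $(\pi,\lambda)$ lies in the compact set $[e^{-2K}/K,1]^k\times\Theta$. Let $\zeta(\pi,\lambda)$ collect the moments with $|w|\le2k\delta_{oo}+|S|$.

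We claim that the distance between two parameters, minimized over permutations of the levels, is at most $C$ times the distance between their moment vectors. The argument is Prony's method; see Lindsay (1989).

Fix a reference parameter. Since $V_{oo}(\delta_{oo})=\mathbb R^k$, some linear combination $x$ of weights of closed walks at $o$, of length at most $\delta_{oo}$, has distinct coordinates there. Keep the coefficients of this combination fixed. The numbers
$$\sum_z\pi(z)x(z)^j,\qquad0\le j\le2k-1,$$
are fixed linear functions of $\zeta$.

Their $k\times k$ Hankel matrix is nonsingular for all moment vectors near the reference vector. Any parameter with such a moment vector has $k$ distinct values $x(z)$. Solving the Hankel system gives the monic polynomial with these roots, and simple roots depend smoothly on its coefficients.

For each edge $e$, let $w$ be a shortest walk from $o$ to the tail of $e$. The sums
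$$\sum_zx(z)^j\pi(z)\lambda_w(z),\qquad\sum_zx(z)^j\pi(z)\lambda_w(z)\lambda^a_e(z),\qquad 0\le j<k,$$
are also linear in $\zeta$. Vandermonde inversion followed by division recovers every $\lambda_e^a(z)$. The empty walk recovers $\pi$.

So the recovery map is Lipschitz, up to permutation, near each attainable moment vector. Compactness proves the claim.

Let $(\hat\pi,\hat\lambda)$ minimize the distance to the estimated moments over the compact parameter set. Let $\Delta$ be the distance between $\hat\lambda$ and $\lambda$, minimized over permutations. The claim and Step 1 give $E\Delta\le n^{-1/2}e^{O(h)}$.

**Step 3: the coefficients.** Let $\mathcal W_0$ consist of the empty walks. For $l\ge1$, let $\mathcal W_l$ contain the walks from $i$ to $j$ of length at most $\delta_{ij}$, for every pair with $\rho_{ij}\le l$. For the other pairs, $B^l_{ij}=0$.

Let $c_l(\lambda)$ be the least-norm solution of (3.1) on these walks. It is invariant under permutations of the levels. The coefficient matrices have full row rank on a neighborhood of $\Theta$, so their pseudoinverses are bounded and Lipschitz on $\Theta$. The vector $B^l_{ij}$ is bounded and Lipschitz with constant $C^{l+1}$. Thus $\hat c_l=c_l(\hat\lambda)$ satisfies condition (b) of Lemma S.2.

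For condition (a), each term with $l_r=0$ satisfies $2\le1/\gamma_k$. Remove these terms, close the remaining sequence of states with one further pair, and apply (4.1). Lemma S.2 with $g=\gamma_k$ completes the proof. ∎

### S.7 Proof of Theorem 4.3

For $e\in\mathcal E_0$, write $\nu_e$ for the constant control rate. For any edge $e$, write $\bar e$ for its reverse. Under Assumption 4.1, we have $B_{ij}=\theta_e\lambda^0_e$ for $e=(i,j)$, and
$$B_{ii}=\sum_{\substack{e\text{ out of }i\\ e\in\mathcal E_0}}(1-\theta_e)\nu_e\ +\sum_{\substack{e\text{ out of }i\\ e\notin\mathcal E_0}}\frac{1-\theta_e}{\nu_{\bar e}}\,\lambda_{e\bar e}.$$
So every entry of $B$ is a combination of weights of walks of length at most $2$ with the correct endpoints.

Multiplying these representations solves (3.1) on the set $\mathcal W_l$ of walks of length at most $2l$. Condition (a) of Lemma S.2 then holds with $g=1/2$. On the compact range $\theta_e\in[K^{-2},K^2]$, $\nu_e\in[K^{-1},K]$, the coefficient vectors are bounded and Lipschitz in $(\theta,\nu)$, with constant $C^{l+1}$.

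For each edge $e$, fix a walk $w$ from $o$ to its tail. The moments of Section S.6 satisfy
$$\theta_e=\frac{\zeta_{w,e}}{\zeta_{we}},\qquad\nu_e=\frac{\zeta_{we}}{\zeta_w}\quad(e\in\mathcal E_0).$$
The denominators are bounded away from zero, because $P(\mathcal O)\ge e^{-K}/K$ and all rates are at least $1/K$. The plug-in ratios, clipped to their ranges, therefore have expected error $n^{-1/2}e^{O(h)}$. This gives condition (b), and Lemma S.2 gives the upper bound.

For the lower bound, fix any admissible dynamics. Let $Y$ be independent of them and Bernoulli with mean $1/2\pm1/(4\sqrt n)$. Then $\psi$ equals this mean, and Le Cam's two-point bound gives $\mathcal R_n\ge n^{-1/2}/C$. ∎
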